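# Data-Driven Brownian Control in Any Dimension: The Exact Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider singular control of a $d$-dimensional Brownian motion whose drift $\theta$ and covariance are unknown. The holding cost is convex, control is charged proportionally, and both the state and the control directions may be restricted to cones. We give an adaptive-updating algorithm with $O(\log T)$ expected regret in every dimension. We also identify the optimal coefficient $\kappa(\theta)$ of $\log T$: the algorithm comes arbitrarily close to it, and no policy improves on it on average over any ball of drifts. Without state constraints, $\kappa$ is positive whenever the holding cost has a unique minimizer. We assume no strict convexity, no regularity of the free boundary, and no mixing of the optimal process. The central estimate is a linear variance bound for the time integral of the adjoint process, which we deduce from optimality and convexity alone.

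## 1. Introduction

Brownian control problems describe queueing networks and multi-item production-inventory systems in heavy traffic (Harrison 1988; Harrison and Van Mieghem 1997). When the primitives must be estimated while the system runs, the basic question is how much this ignorance costs.

Pang, Yao and Yin (2026) prove $O(\log T)$ regret for a scalar model with free, one-sided control. Their proof uses an explicit optimal barrier, an explicit stationary law, and exponential ergodicity of reflected Brownian motion. They leave open two-sided control, control costs, and higher dimensions, where the optimal policy has no tractable description. They give no lower bound.

We treat these questions together for convex costs. Our contributions are as follows.

- Logarithmic regret is attainable in every dimension, with control costs and conic constraints (Theorem 1).
- The optimal regret is $\kappa(\theta)\log T$ to leading order (Theorems 1 and 2). The coefficient compares two curvatures in the drift: that of the cost of a frozen optimal rule, and that of the optimal cost.
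- If the state is unconstrained and the holding cost has a unique minimizer, then $\kappa>0$ almost everywhere, so logarithmic regret is unavoidable (Theorem 3).

Following Pang et al., we separate transient regret from learning regret. For the transient regret, we make the real system follow a simulated stationary optimal system. The discrepancy created by an update is removed by feeding it into the input of the simulation.

The learning regret is the main difficulty. A drift error $\varepsilon$ must cost only $O(|\varepsilon|^2)$ per unit time over a period of length $|\varepsilon|^{-2}$. Such a bound is normally obtained from mixing, which is not available here. We first show that the relative value function, evaluated at the optimal state, is Hölder continuous in the drift up to additive constants. We then use the fact that a rule designed for one drift cannot beat the optimum at a neighboring drift. These two facts force the adjoint process to forget its past quickly enough.

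The lower bound rests on the same estimate. We join the adjoint processes of successive estimates into an approximate dual solution of the Bayesian problem.

### 1.1 Literature Review

The closest works are Pang et al. (2026) and Ankirchner et al. (2024). Both obtain logarithmic upper bounds for explicitly solvable scalar models. Christensen, Strauch and Trottner (2024) and Christensen, Holk Thomsen and Trottner (2023) allow nonparametric drifts and obtain polynomial regret. The latter paper is multidimensional, and its benchmark is the best normal reflection in a class of domains.

Quadratic loss from parameter error underlies fast rates in linear-quadratic control (Mania, Tu and Recht 2019) and episodic diffusion control (Szpruch, Treetanthiploet and Zhang 2021; Blanchet, Hao and Xu 2026). Those results use curvature in the action, which singular control lacks. The episodic results also fix the episode length, and the bounds of Blanchet et al. grow exponentially with it. Exact logarithmic coefficients originate with Lai and Robbins (1985). We know of no earlier logarithmic regret bound for multidimensional singular control.

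With known parameters, multidimensional ergodic singular control is studied by Menaldi, Robin and Taksar (1992), Hynd (2012), and Cohen and Sun (2024). Atar and Budhiraja (2006) treat discounted problems in cones. We use the vanishing-discount method from this literature and convex duality in the spirit of Bismut (1973). The decomposition of a convex function of a semimartingale is as in Carlen and Protter (1992). Our conditional-mean estimate is of the type introduced by Maxwell and Woodroofe (2000), and the dyadic variance recursion follows Peligrad and Utev (2005).

### 1.2 Organization

Section 2 states the model and results. Section 3 decomposes the regret, and Sections 4 and 5 bound its two parts. Section 6 proves the theorems and Section 7 concludes. The appendices contain the supporting proofs.

## 2. Model and Main Results

### 2.1 Model

The state is
$$Z(t)=x+X(t)+Y(t),\qquad X(t)=\theta t+\sigma B(t).$$
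Here $B$ is a standard Brownian motion in $\mathbb R^d$ and $\sigma$ is symmetric positive definite. Both $\theta$ and $\sigma$ are unknown. The controller sees $Z$, and hence $X$.

A *policy* is a càdlàg finite-variation process $Y$, with $Y(0-)=0$, that keeps $Z$ in a set $S$. It is adapted to $X$ and may use independent randomization. Its cumulative cost is
$$c(t)=\int_0^t h(Z(s))\,ds+\int_{[0,t]}\ell(dY(s)).$$
We write $c(s,t]$ for the cost incurred on $(s,t]$, and $|Y|(t)$ for the total variation.

**Assumption 1.**

1. The function $\ell:\mathbb R^d\to[0,\infty]$ is lower semicontinuous, convex and positively homogeneous, and $\ell(y)+\ell(-y)>0$ for $y\ne0$. Put $K=\{\ell<\infty\}$.
2. The set $S$ is a closed convex cone, possibly $\mathbb R^d$, and $\operatorname{int}S\cap\operatorname{int}K\neq\emptyset$.
3. The function $h:\mathbb R^d\to[0,\infty)$ is convex. For some $q\ge1$, we have $h(z)\le C(1+|z|^q)$ on $\mathbb R^d$ and $h(z)\ge |z|^q/C-C$ on $S$.

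The stability region is $\mathcal D=-\operatorname{int}K$. The controller knows a compact convex set $\Theta\subset\mathcal D$, with nonempty interior, that contains $\theta$.

The model of Pang et al. has $S=\mathbb R$, $K=[0,\infty)$ and $\ell=0$ on $K$. Taking $\ell$ to be a norm gives costly control in all directions. Workload formulations of networks have polyhedral $S$ and $K$ and piecewise linear $h$.

The regret compares a policy with the best policy for the true parameters and the given horizon:
$$R(\theta,T)=\mathbb E_\theta\, c(T)-\inf_{Y}\mathbb E_\theta\, c(T).$$

Constants $C$ depend on $h,\ell,S,\sigma,x$ and are uniform over drifts in compact subsets of $\mathcal D$. Subscripts show further dependence, and $\|\cdot\|_n$ is the $L^n$ norm.

We record two consequences of Assumption 1. The set $\partial\ell(0)$ has interior, so $|y|\le C(\ell(y)-a\cdot y)$ for some vector $a$. Therefore
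$$|Y|(t)\le C\big(c(t)+|Y(t)|\big).\tag{1}$$
Next, fix $v$ such that the closed ball of radius $2$ about $v$ lies in $S\cap K$. Then
$$y+|y|v\in S,\qquad \ell(y+|y|v)\le C|y|\qquad(y\in\mathbb R^d).\tag{2}$$

### 2.2 Optimal Control under Full Information

Extend $B$ to a two-sided Brownian motion, and let $\tau_tB=B(t+\cdot)-B(t)$. A *stationary rule* is an $S$-valued measurable function $\xi$ of $(B(s))_{s\le0}$. It defines
$$Z(t)=\xi(\tau_tB),\qquad Y(t)=Z(t)-Z(0)-\theta t-\sigma B(t).$$
Its average cost is
$$\Lambda(\theta,\xi)=\mathbb Eh(\xi)+\sup_{t>0}t^{-1}\mathbb E\ell(Y(t)).$$
If $\Lambda<\infty$, the argument for (1) bounds the variation of $Y$ along dyadic partitions. Right limits then give a càdlàg finite-variation version with $\mathbb Ec(t)=\Lambda t$.

**Proposition 1.** *For $\theta\in\mathcal D$, the minimum $\lambda(\theta)=\min_\xi\Lambda(\theta,\xi)$ is attained, and $\lambda$ is convex. Every minimizer satisfies $\|\xi\|_n\le C_n$ for all $n$. The minimizer $\xi_\theta$ of least $L^2$ norm is Borel in $(\theta,\sigma)$. Moreover,*
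$$\big|\inf_Y\mathbb E_\theta c(T)-\lambda(\theta)T\big|\le C\qquad(T\ge0).$$

Let $Z_\theta,Y_\theta,c_\theta$ be the processes generated by $\xi_\theta$.

**Proposition 2.** *The gradient $\nabla\lambda$ exists and is locally Lipschitz on $\mathcal D$. The limit below exists and is locally bounded. Hence, for almost every $\theta$, we may define*
$$\kappa(\theta)=\frac12\left[\lim_{T\to\infty}\frac{\operatorname{Cov}\big(c_\theta(T),|B(T)|^2\big)}{T}-\operatorname{tr}\big(\sigma^2\nabla^2\lambda(\theta)\big)\right].\tag{3}$$

By Girsanov's theorem, the covariance in (3) is $\operatorname{tr}(\sigma^2\nabla^2)$ of the expected cost of the frozen rule $\xi_\theta$, viewed as a function of the true drift on $[0,T]$.

### 2.3 Data-Driven Adaptive Control

Fix $0<\delta\le1/200$, and set
$$t_k=\delta^{-2}(1+\delta)^k,\qquad s_k=t_k-\sqrt{t_k},\qquad L_k=t_{k+1}-t_k=\delta t_k.$$

**Algorithm 1 (adaptive updating with a simulated system).** On $[0,t_0)$, use $Y(t)=v\sup_{s\le t}|x+X(s)|$, and put $Z_{-1}=Z$ and $\zeta=0$. Read $\sigma$ from the quadratic variation of $X$ on $[0,1]$. For $k\ge0$:

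1. At time $s_k$, let $\theta_k$ be the point of $\Theta$ nearest to $X(s_k)/s_k$ in the norm $|\sigma^{-1}\cdot|$.
2. Start a path $B_k$. Its increments before $s_k$ are those of a fresh, independent Brownian motion. On $[s_k,t_k]$, set $\sigma\,dB_k=dX-\theta_k\,dt$. Let $Z_k(t)=\xi_{\theta_k}(\tau_tB_k)$, with associated control $Y_k$.
3. At time $t_k$, put $\Delta_k=Z_k(t_k)-Z_{k-1}(t_k-)$ and $\zeta_k=\zeta(t_k-)+|\Delta_k|$. Apply the jump $\Delta_k+|\Delta_k|v$.
4. From then until $t_{k+1}$, set
$$\zeta(t)=\zeta_k\Big(1-\frac{t-t_k}{1+\zeta_k^2}\Big)^+,\qquad \sigma\,dB_k=dX-\theta_k\,dt-v\zeta'(t)\,dt,\qquad dY=dY_k.$$

**Theorem 1.** *Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta}R(\theta,T)\le C_\delta(1+\log T)\qquad(T\ge1).$$
*For almost every $\theta\in\Theta$, it also satisfies*
$$\limsup_{T\to\infty}\frac{R(\theta,T)}{\log T}\le\kappa(\theta)+C\sqrt\delta.$$

**Theorem 2.** *For every compact convex $\Theta\subset\mathcal D$ with nonempty interior,*
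$$\lim_{T\to\infty}\frac1{\log T}\,\inf_Y\int_\Theta R(\theta,T)\,d\theta=\int_\Theta\kappa(\theta)\,d\theta.$$
*The infimum is over all policies, including those that know $\sigma$ and $T$. In particular, a policy whose regret is $O(\log T)$ uniformly on $\Theta$ has $\limsup_T R(\theta,T)/\log T\ge\kappa(\theta)$ for almost every $\theta\in\Theta$.*

**Theorem 3.** *If $S=\mathbb R^d$ and $h$ has a unique minimizer, then $\kappa>0$ almost everywhere on $\mathcal D$.*

Some hypothesis is needed in Theorem 3. If $S=K=[0,\infty)$, control is free and $h$ increases on $S$, then reflection at zero is optimal for every drift and has zero regret.

## 3. Sample-Path Construction and Regret Decomposition

The change of variables $z\mapsto\sigma^{-1}z$ preserves Assumption 1, so from now on we take $\sigma=I$.

### 3.1 A Verification Inequality

The next two lemmas and Proposition 1 are proved in Appendix A.

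**Lemma 1.** *There are convex functions $V_\theta:\mathbb R^d\to[1,\infty)$, Borel in $\theta\in\mathcal D$, such that*
$$V_\theta(z)\le C(1+|z|^{q+1}),\qquad |g|\le CV_\theta(z)^{q/(q+1)}\quad\text{for } g\in\partial V_\theta(z),\tag{4}$$
*and the following holds. Let $X$ be a Brownian motion plus an absolutely continuous adapted drift. Let $Z=Z(0)+X+Y$ be an $S$-valued controlled process with finite cost. Then any given finite convex function is almost surely differentiable at $Z(t)$ for almost every $t$. Moreover,*
$$A_\theta(t)=V_\theta(Z(t))-V_\theta(Z(0))+c(0,t]-\lambda(\theta)t-\int_0^t\nabla V_\theta(Z)\cdot(dX-\theta\,ds)\tag{5}$$
*is nondecreasing, and $dA_\theta\ge(h(Z)-CV_\theta(Z))\,dt$.*

**Lemma 2.** *If $X$ has drift $\theta$, then for every initial law, every control, and all $\rho\ge1$ and $n\ge2$,*
$$\mathbb Ec(0,T]-\lambda(\theta)T\ge\frac14\,\mathbb E\int_0^T(h(Z)-\rho)^+dt-C_n(1+T\rho^{-n}).$$

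Letting $\rho\to\infty$ gives
$$\mathbb Ec(s,t]\ge\lambda(\theta)(t-s)-C.\tag{6}$$
Thus the regret is nondecreasing in $T$ up to an additive constant.

The *adjoint process* $p_\theta=\nabla V_\theta(Z_\theta)$ is stationary and has all moments. Along $Z_\theta$, stationarity gives $\mathbb EA_\theta(t)=0$, so
$$c_\theta(t)=\lambda(\theta)t+V_\theta(Z_\theta(0))-V_\theta(Z_\theta(t))+\int_0^tp_\theta\cdot dB.\tag{7}$$
By (1) and (7), $|Y_\theta|(1)$ and $\sup_{0\le t\le1}|Z_\theta(t)|$ also have all moments.

### 3.2 The Adaptive-Updating Algorithm

By construction, $Z=Z_k+\zeta v\in S$ on $[t_k,t_{k+1})$, so Algorithm 1 is a policy.

Put $\varepsilon_k=\theta-\theta_k$. On $[s_k,t_{k+1}]$, the path $B_k$ has drift $u_k=\varepsilon_k-v\zeta'1_{\{t>t_k\}}$, and
$$\int|u_k|^2dt\le 8\delta\,|B(s_k)|^2/s_k+2|v|^2.$$
Let $\mathbb Q_k$ be the Girsanov measure that removes this drift, and let $D_k=d\mathbb P/d\mathbb Q_k$. Under $\mathbb Q_k$, the path $B_k$ is a two-sided Brownian motion independent of $\theta_k$, and the law of $\theta_k$ is unchanged. Since $48\delta<1/2$,
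$$\mathbb E_{\mathbb Q_k}\big[D_k^4+D_k^{-1}\big]\le C.\tag{8}$$

Write $V_k=V_{\theta_k}$ and $p_k=\nabla V_k(Z_k)$. By (8), every moment of $Z_k(t)$ and $p_k(t)$ under $\mathbb P$ is bounded uniformly in $k$ and $t$. Define
$$\beta(\vartheta,\theta)=\lambda(\theta)-\lambda(\vartheta)-\nabla\lambda(\vartheta)\cdot(\theta-\vartheta),\qquad N_k=\int_{t_k}^{t_{k+1}}\big(p_k-\nabla\lambda(\theta_k)\big)dt.$$
Applying (7) to the simulated system gives
$$\mathbb Ec[t_k,t_{k+1})-\lambda(\theta)L_k=R_k^{\rm le}+R_k^{\rm tr}.\tag{9}$$
The learning regret is
$$R_k^{\rm le}=\mathbb E[\varepsilon_k\cdot N_k]-L_k\,\mathbb E\beta(\theta_k,\theta),$$
and the transient regret is
$$\begin{aligned}R_k^{\rm tr}={}&\mathbb E\big[V_k(Z_k(t_k))-V_k(Z_k(t_{k+1}))\big]\\&+\mathbb E\Big[\ell(\Delta_k+|\Delta_k|v)+\int_{t_k}^{t_{k+1}}\big(h(Z_k+\zeta v)-h(Z_k)-\zeta'\,p_k\cdot v\big)dt\Big].\end{aligned}$$

## 4. Transient Regret Analysis

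**Proposition 3.** *We have $|R_k^{\rm tr}|\le C_\delta$. If $\theta\in\operatorname{int}\Theta$ is a Lebesgue point of $\vartheta\mapsto\xi_\vartheta\in L^2$, then $\|\zeta_k\|_2\to0$ and $R_k^{\rm tr}\to0$.*

*Proof.* The $\Delta_k$ have bounded moments, so $\|\zeta_k\|_n\le C_{n,\delta}(k+1)$. Also
$$\zeta(t_{k+1}-)\le\zeta_k(1+\zeta_k^2)/L_k,$$
which therefore tends to zero in every $L^n$. Hence the moments of $\zeta_k$ are bounded. On the $k$th interval,
$$\zeta(t)+|\zeta'(t)|\le2\zeta_k(2+\zeta_k^2)^2(1+t-t_k)^{-2}.$$
By (2) and Cauchy–Schwarz, the second expectation in $R_k^{\rm tr}$ is at most $C_\delta\|\zeta_k\|_2$ in absolute value. The first is bounded by (4).

Now let $\theta$ be an interior Lebesgue point. Since $X(s_k)/s_k$ is Gaussian with mean $\theta$ and covariance $I/s_k$, the average of $\|\xi_\vartheta-\xi_\theta\|_2^2$ under the law of $\theta_k$ tends to zero.

Given $e>0$, choose a bounded Lipschitz function $f$ of finitely many increments in some interval $[-n,0]$, with $\|\xi_\theta-f\|_2\le e$. For $t\in\{t_k,t_{k+1}\}$, (8) gives
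$$\mathbb E|Z_k(t)-f(\tau_tB_k)|\le Ce+o(1).$$
With probability tending to one, the drift of $B_k$ on $[t-n,t]$ is just $\varepsilon_k$. So $f(\tau_tB_k)-f(\tau_tB)\to0$ in probability.

Since $e$ is arbitrary, $Z_k(t)-Z_\theta(t)\to0$ in probability, and hence in every $L^n$, at both endpoints. Thus $\Delta_k\to0$ and $\zeta_k\to0$ in $L^2$.

Finally, at both endpoints $\mathbb EV_k(Z_k(t))$ is within $Ce+o(1)$ of $\mathbb EV_k(f(\tau_tB))$, provided we also choose $\|\xi_\theta-f\|_{2q}\le e$. For large $k$, the variable $f(\tau_tB)$ is independent of $\theta_k$, so the latter expectation is the same at both endpoints. ∎

## 5. Learning Regret Analysis

### 5.1 Local Regularity Property

**Lemma 3.** *Let $U=V_{\theta+\varepsilon}-V_\theta$ with $|\varepsilon|\le1$. Then*
$$\|U(\xi_\theta)-\mathbb EU(\xi_\theta)\|_2\le C|\varepsilon|^{1/24}.$$

*Proof.* Let $Z^0,Z^1$ be copies of $Z_\theta$ with independent Brownian pasts and the same increments after time $0$. For $s\in[0,1]$, put $Z^s=(1-s)Z^0+sZ^1$.

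By convexity, $Z^s$ is a controlled process with $\mathbb Ec(0,T]\le\lambda(\theta)T$. Its moments are bounded, and $\lambda$ is locally Lipschitz. Along $Z^s$, (5) therefore gives
$$\mathbb EA_\theta(T)\le C,\qquad \mathbb EA_{\theta+\varepsilon}(T)\le C(1+|\varepsilon|T).$$
Subtracting the two versions of (5),
$$dU(Z^s)=dA_{\theta+\varepsilon}-dA_\theta+\big(\lambda(\theta+\varepsilon)-\lambda(\theta)-\varepsilon\cdot\nabla V_{\theta+\varepsilon}\big)dt+\nabla U\cdot dB.\tag{10}$$

Apply Itô's formula to $G(U(Z^s))$, where $G(u)=\sqrt{1+u^2}$. Since $G$ is convex and $|G'|\le1$,
$$\frac1T\int_0^T\mathbb E\big[G''(U)|\nabla U|^2(Z^s(t))\big]dt\le C(T^{-1}+|\varepsilon|).\tag{11}$$
The function $1/G''(U)$ grows polynomially. Integrating $\nabla U$ along the segment from $Z^0(t)$ to $Z^1(t)$ and using Cauchy–Schwarz, we get
$$\frac1T\int_0^T\mathbb E|U(Z^1(t))-U(Z^0(t))|\,dt\le C(T^{-1}+|\varepsilon|)^{1/2}.\tag{12}$$

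For $s\in\{0,1\}$, the process is stationary. Then $A_\theta=0$ and $\mathbb EA_{\theta+\varepsilon}(t)\le C|\varepsilon|t$. Letting $T\to\infty$ in (11) and using Cauchy–Schwarz again gives $\mathbb E|\nabla U(\xi_\theta)|^2\le C|\varepsilon|^{1/2}$. So (10) yields
$$\mathbb E|U(Z^s(t))-U(Z^s(0))|\le C\big(|\varepsilon|t+|\varepsilon|^{1/4}t^{1/2}\big),\qquad s\in\{0,1\}.$$
Combining this with (12) at $T=|\varepsilon|^{-1/4}$,
$$\mathbb E|U(Z^1(0))-U(Z^0(0))|\le C|\varepsilon|^{1/8}.$$
The two initial states are independent copies of $\xi_\theta$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ finishes the proof. ∎

### 5.2 Mean Squared Bound for the Adjoint Process

The next result takes the place of exponential ergodicity. Let $\mathcal F_0$ be the $\sigma$-field of the Brownian past, and put $\eta=1/96$.

**Proposition 4.** *The function $\lambda$ is differentiable, with $\nabla\lambda(\theta)=\mathbb Ep_\theta(0)$. The process $N(L)=\int_0^L(p_\theta-\nabla\lambda(\theta))\,dt$ satisfies*
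$$\|N(L)\|_2\le C\sqrt L,\qquad \|\mathbb E[N(L)\mid\mathcal F_0]\|_2\le CL^{1/2-\eta}.\tag{13}$$
*There is a locally bounded Borel matrix function $H$ such that*
$$\big|\mathbb E[N(L)B(L)^\top]-LH(\theta)\big|\le CL^{1-\eta}.\tag{14}$$

*Proof.* Take any $g\in\partial\lambda(\theta)$, and define $N$ with $g$ in place of $\nabla\lambda(\theta)$. Write
$$a(L)=\|\mathbb E[N(L)\mid\mathcal F_0]\|_2,\qquad b(L)=\|N(L)\|_2.$$
Both are at most $CL$, so only large $L$ matter.

Let $|\varepsilon|^2L\le1$ and $D=\exp(\varepsilon\cdot B(L)-|\varepsilon|^2L/2)$. Subtracting (7) from the inequality $A_{\theta+\varepsilon}(L)\ge0$ along $Z_\theta$ gives
$$\begin{aligned}\varepsilon\cdot N(L)\ge{}& L\big(\lambda(\theta+\varepsilon)-\lambda(\theta)-\varepsilon\cdot g\big)\\&+U(Z_\theta(0))-U(Z_\theta(L))+\int_0^L\nabla U\cdot(dB-\varepsilon\,dt).\end{aligned}$$
Multiply by $D$ and condition on $\mathcal F_0$. The stochastic integral vanishes. Lemma 3 and conditional Cauchy–Schwarz give
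$$\varepsilon\cdot\mathbb E[DN(L)\mid\mathcal F_0]\ge L\big(\lambda(\theta+\varepsilon)-\lambda(\theta)-\varepsilon\cdot g\big)-E_\varepsilon,\qquad\|E_\varepsilon\|_2\le C|\varepsilon|^{1/24}.\tag{15}$$

The first term on the right is nonnegative. Also $D$ is independent of $\mathcal F_0$, and $\|D-1\|_2\le C|\varepsilon|\sqrt L$. Using (15) with $\varepsilon=\pm re_i$ for each coordinate vector $e_i$, we obtain
$$a(L)\le Cr^{-23/24}+Cr\sqrt L\,b(L),\qquad 0<r\le L^{-1/2}.$$
The choice $r=L^{-1/2-\eta}$ gives
$$a(L)\le CL^{-\eta}\big(\sqrt L+b(L)\big).\tag{16}$$

By stationarity, $b(2L)^2\le2b(L)^2+2a(L)b(L)$. Hence $y(L)=1+b(L)^2/L$ satisfies
$$y(2L)\le(1+CL^{-\eta})\,y(L).$$
So $y$ is bounded along powers of two. Since $b$ is subadditive, binary expansion gives $b(L)\le C\sqrt L$ for all $L$, and (16) completes (13). In particular $g=\mathbb Ep_\theta(0)$, so the subgradient is unique.

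Let $J(L)=\mathbb E[N(L)B(L)^\top]$. By stationarity,
$$|J(L+L')-J(L)-J(L')|\le C\sqrt L\,a(L')\le C(L+L')^{1-\eta}.$$
Thus $2^{-n}J(2^nL)$ converges to a limit within $CL^{1-\eta}$ of $J(L)$. The limit is additive and locally bounded in $L$, hence linear. This proves (14). ∎

*Proof of Proposition 2.* Take expectations in (15) with $L=|\varepsilon|^{-2}$ and use (13). This gives
$$0\le\beta(\theta,\theta+\varepsilon)\le C|\varepsilon|^2,\tag{17}$$
so $\nabla\lambda$ is locally Lipschitz.

Next multiply (7) by $|B(T)|^2-Td=2\int_0^TB\cdot dB$ and take expectations. The stochastic integral contributes $2\operatorname{tr}J(T)$. The term $V_\theta(Z_\theta(0))$ contributes nothing, by independence. The terminal term contributes
$$-T\,\mathbb E\big[V_\theta(\xi_\theta)\big(|B(-T)|^2/T-d\big)\big]=o(T),$$
because $|B(-T)|^2/T-d\to0$ weakly in $L^2$. The limit in (3) therefore exists, and
$$\kappa=\operatorname{tr}H-\tfrac12\operatorname{tr}\nabla^2\lambda.\tag{18}$$
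∎

### 5.3 Learning Regret Bound

Call $\theta\in\operatorname{int}\Theta$ *regular* if $\nabla\lambda$ is differentiable at $\theta$ and $\theta$ is a Lebesgue point of both $H$ and $\vartheta\mapsto\xi_\vartheta$. Almost every $\theta\in\Theta$ is regular.

**Proposition 5.** *We have $|R_k^{\rm le}|\le C$. At regular $\theta$,*
$$\limsup_kR_k^{\rm le}\le\delta\kappa(\theta)+C\delta^{3/2}.$$

*Proof.* By (13),
$$\mathbb E_{\mathbb Q_k}|\varepsilon_k\cdot N_k|^2\le CL_k\,\mathbb E|\varepsilon_k|^2\le C\delta.$$
Together with (8) and (17), this proves the first claim.

Let $\theta$ be regular. Then $\sqrt{t_k}\,\varepsilon_k$ converges to a standard Gaussian, with all moments. Hence $L_k\mathbb E\beta(\theta_k,\theta)\to\frac\delta2\operatorname{tr}\nabla^2\lambda(\theta)$.

Put $b_k=B_k(t_{k+1})-B_k(t_k)$ and $D_k^\circ=\exp(\varepsilon_k\cdot b_k-|\varepsilon_k|^2L_k/2)$. The drifts defining $D_k$ and $D_k^\circ$ differ by a function whose squared integral is at most $|\varepsilon_k|^2\sqrt{t_k}+|v|^2\zeta_k^2$. This tends to zero in $\mathbb P$-probability by Proposition 3, and so in $\mathbb Q_k$-probability by (8). Both densities are bounded in $L^4(\mathbb Q_k)$, so $D_k-D_k^\circ\to0$ in $L^2(\mathbb Q_k)$. Moreover,
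$$\mathbb E_{\mathbb Q_k}(D_k^\circ-1-\varepsilon_k\cdot b_k)^2=\mathbb E\big[e^{|\varepsilon_k|^2L_k}-1-|\varepsilon_k|^2L_k\big]\le C\delta^2.$$
Since $\mathbb E_{\mathbb Q_k}[\varepsilon_k\cdot N_k]=0$, it follows that
$$\mathbb E[\varepsilon_k\cdot N_k]\le\mathbb E_{\mathbb Q_k}\big[(\varepsilon_k\cdot b_k)(\varepsilon_k\cdot N_k)\big]+C\delta^{3/2}+o(1).$$
By (14), the expectation on the right equals $L_k\mathbb E[\varepsilon_k^\top H(\theta_k)\varepsilon_k]+o(1)$, which tends to $\delta\operatorname{tr}H(\theta)$. Now use (18). ∎

## 6. Proofs of the Main Results

### 6.1 Proof of Theorem 1

The horizon $T$ is covered by at most $1+\log T/\log(1+\delta)$ updating intervals, together with an initial interval of cost at most $C_\delta$. By (6), we may extend $T$ to the end of its interval at a bounded price. Sum (9) and apply Propositions 1, 3 and 5. ∎

### 6.2 Proof of Theorem 2

We need a duality inequality and a truncation lemma.

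**Lemma 4.** *Build $Z_\vartheta$ and $p_\vartheta$ from a two-sided Brownian motion $W$. On $[s,t]$, let $Z$ be a controlled process with input $dX=dW+m\,du$, where $m$ is bounded. Suppose all these processes are adapted to a filtration in which $W$ is Brownian on $[s,t]$. If $\mathbb Ec(s,t]<\infty$ and $\sup|Z|$ has all moments, then*
$$\mathbb E\big[c(s,t]+p_\vartheta(t)\cdot Z(t)-p_\vartheta(s)\cdot Z(s)\big]\ge\lambda(\vartheta)(t-s)+\mathbb E\int_s^tp_\vartheta\cdot(m-\vartheta)\,du.$$

*Proof.* For $a\in(0,1)$, the process $Z^a=(1-a)Z_\vartheta+aZ$ has input drift $\vartheta+a(m-\vartheta)$. By (5) and convexity of the cost,
$$\begin{aligned}&\mathbb E\big[V_\vartheta(Z^a(t))-V_\vartheta(Z^a(s))+(1-a)c_\vartheta(s,t]+a\,c(s,t]\big]\\&\qquad\ge\lambda(\vartheta)(t-s)+a\,\mathbb E\int_s^t\nabla V_\vartheta(Z^a)\cdot(m-\vartheta)\,du.\end{aligned}$$
Equality holds at $a=0$. Subtract that equality, divide by $a$, and let $a\downarrow0$. By Lemma 1 and stationarity, $V_\vartheta$ is almost surely differentiable at $Z_\vartheta(u)$ for each $u$, so dominated convergence applies. Finally, $\mathbb E[p_\vartheta\cdot Z_\vartheta]$ is constant in time. ∎

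Let $\theta$ be uniform on $\Theta$, and in this subsection let $\mathbb E$ include the average over $\theta$. Put
$$\bar R(T)=\mathbb E[c(T)-\lambda(\theta)T],\qquad\bar\kappa=\mathbb E\kappa(\theta),\qquad X^*(t)=\sup_{0\le s\le t}|X(s)|.$$

**Lemma 5.** *Let $T\ge2$. Any policy with $\mathbb Ec(T)\le CT$ can be modified, increasing $\mathbb Ec(T)$ by at most a constant, so that $|Z(t)|\le T^{C}(1+X^*(t))$ for $t\le T-1$.*

The proof is in Appendix B.

The upper bound in Theorem 2 follows from Theorem 1 and Fatou's lemma on letting $\delta\downarrow0$. For the lower bound, it suffices to consider policies with $\bar R(T)\le C\log T$. By Lemma 5 and (6), after shortening the horizon by one we may assume the bound of Lemma 5 on all of $[0,T]$.

Fix $\delta$. Consider the indices $k_0\le k\le k_1$ for which $T^\delta\le t_k$ and $t_{k+2}\le T$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over these indices and over policies.

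**Step 1: the posterior.** At time $t$, the posterior is the Gaussian law $\mathcal N(X(t)/t,I/t)$ conditioned on $\Theta$. Let $m(t)$ be its mean and $\Gamma(t)$ its covariance. The filtering equations are
$$dX=m\,dt+dW,\qquad dm=\Gamma\,dW,$$
where $W$ is Brownian in the controller's filtration. Conditioning a Gaussian law on a convex set does not increase its covariance (Brascamp and Lieb 1976), so $0\le t\Gamma(t)\le I$. Also $t\Gamma(t)\to I$ almost surely, because $X(t)/t\to\theta\in\operatorname{int}\Theta$.

In this proof, $\theta_k$ is the projection of $X(t_k)/t_k$ on $\Theta$. Its law converges in total variation to the uniform law. Let $W_k$ have a fresh, independent Brownian past before $t_k$ and the increments of $W$ afterwards. Let $p_k$ be the adjoint process for $\theta_k$ built from $W_k$.

Let $\varphi_k$ be the piecewise linear tent function supported on $[t_k,t_{k+2}]$ with $\varphi_k(t_{k+1})=1$. Then $\int\varphi_k=(\delta+\delta^2/2)t_k$.

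**Step 2: one tent.** Apply Lemma 4 conditionally on $X|_{[0,t_k]}$ and integrate against $\varphi_k$:
$$\mathbb E\int\varphi_k\,dc\ge\mathbb E\int\varphi_k\big[\lambda(\theta_k)+p_k\cdot(m-\theta_k)\big]dt+\mathbb E\int\varphi_k'\,p_k\cdot Z\,dt.$$

Put $G_k=\int\varphi_k(p_k-\nabla\lambda(\theta_k))\,dt$. It has conditional mean zero given $X|_{[0,t_k]}$. Integration by parts and (13) give $\|G_k\|_2\le C\sqrt{\delta t_k}$. Since $m$ is the posterior-mean martingale, the last inequality becomes
$$\begin{aligned}\mathbb E\int\varphi_k\,(dc-\lambda(\theta)dt)\ge{}&-\mathbb E\beta(\theta_k,\theta)\int\varphi_k+\mathbb E\big[G_k\cdot(m(t_{k+2})-m(t_k))\big]\\&+\mathbb E\int\varphi_k'\,p_k\cdot Z\,dt.\end{aligned}$$

By (17) and dominated convergence, $t_k\mathbb E\beta(\theta_k,\theta)\to\frac12\mathbb E\operatorname{tr}\nabla^2\lambda(\theta)$. By Step 1,
$$\Big\|m(t_{k+2})-m(t_k)-\frac{W(t_{k+2})-W(t_k)}{t_k}\Big\|_2\le C(\delta+o(1))\sqrt{\delta/t_k}.$$
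Integration by parts and (14) give
$$\mathbb E\big[G_k\cdot(W(t_{k+2})-W(t_k))\big]=\mathbb E\operatorname{tr}H(\theta_k)\int\varphi_k+O(t_k^{1-\eta}).$$
Combining these estimates with (18),
$$\mathbb E\int\varphi_k\,(dc-\lambda(\theta)dt)\ge\delta\bar\kappa-C\delta^2-o(1)+\mathbb E\int\varphi_k'\,p_k\cdot Z\,dt.\tag{19}$$

**Step 3: joining the tents.** Set $p_{k_0-1}=p_{k_1+1}=0$. On $[t_j,t_{j+1}]$,
$$\sum_k\varphi_k'p_k=\Pi_j/L_j,\qquad \Pi_j=p_j-p_{j-1}.$$
Let $\hat{\mathbb E}$ also average over $t$ in this interval. We claim that
$$\hat{\mathbb E}|\Pi_j||Z|\le C_\delta\big(\hat{\mathbb E}|\Pi_j|^2\big)^{1/2}+o(1).\tag{20}$$

By (6), $\bar R(t_{j+1})\le C\log T$. Lemma 2 then gives, with $h=h(Z(t))$,
$$\hat{\mathbb E}(h-\rho)^+\le C_\delta(T^{-\delta}\log T+\rho^{-2}),\qquad\rho\ge1.$$
Put $r=T^{\delta/3}$. Integrating over $\rho\le r$ gives $\hat{\mathbb E}(h\wedge r)^2\le C_\delta$. Also,
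$$\hat{\mathbb E}|\Pi_j|(h-r)^+\le r\,\hat{\mathbb E}(h-r)^++\hat{\mathbb E}\big[|\Pi_j|h\,1_{\{|\Pi_j|>r\}}\big]=o(1).$$
For the last term, we used that all moments of $\Pi_j$ are bounded, while $\hat{\mathbb E}h^2\le T^C$. Since $|Z|\le C(1+h)$, (20) follows.

Next we show that $\hat{\mathbb E}|\Pi_j|^2=o(1)$ for $k_0<j\le k_1$. Approximate $(\vartheta,B)\mapsto\nabla V_\vartheta(\xi_\vartheta(B))$ within $e$, in $L^2$ of the uniform law times Wiener measure. Use a bounded Lipschitz function $f$ of $\vartheta$ and finitely many increments in some interval $[-n,0]$. By the total-variation convergence in Step 1,
$$\|p_k(t)-f(\theta_k,\tau_tW)\|_2\le e+o(1),\qquad t\ge t_k+n.$$
Since $\theta_j-\theta_{j-1}\to0$ and $n/L_j\to0$, the assertion follows.

By (20), the last terms in (19) therefore sum to $o(\log T)$. The two end intervals contribute only a bounded amount.

**Step 4: conclusion.** The function $1-\sum_k\varphi_k$ on $[0,T]$ is an average of indicators of unions of two intervals. By (6), the cost it weights contributes at least $-C$ to $\bar R(T)$. Summing (19),
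$$\liminf_{T\to\infty}\ \inf_Y\frac{\bar R(T)}{\log T}\ge\frac{(1-\delta)(\delta\bar\kappa-C\delta^2)}{\log(1+\delta)}.$$
Let $\delta\downarrow0$ and use Proposition 1.

For the last statement of the theorem, apply this bound to every ball in $\Theta$. Then use Fatou's lemma along integer $T$ and Lebesgue differentiation. ∎

### 6.3 Proof of Theorem 3

The idea is that a rule built for a slightly wrong drift can be improved by a translation. Fix $\theta$ at which $\nabla\lambda$ is differentiable, and drop the subscript $\theta$ from $Z,Y,p,\xi$.

**Step 1: the adjoint equation.** Apply Lemma 4 with $m=\vartheta=\theta$ to $Z\pm ab$ on $[s,t]$, where $b$ is bounded and $\mathcal F_s$-measurable. Letting $a\downarrow0$ shows that
$$P(t)=p(t)-p(0)+\int_0^t\nabla h(Z)\,ds$$
is a martingale. The filtration is Brownian, so $P$ and $p$ have continuous versions. Stationarity gives $\mathbb E\nabla h(\xi)=0$ and $\mathbb E[P(t)B(t)^\top]=tM$ for some matrix $M$.

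**Step 2: $M\ne0$.** Convexity of $V_\theta$ and stationarity give $\mathbb E[p(0)\cdot(Z(t)-Z(0))]\le0$. Since $\mathbb E[p\cdot Z]$ is constant in time,
$$\mathbb E\big[(p(t)-p(0))\cdot(Z(t)-Z(0))\big]\ge\mathbb E\big[(p(0)-p(t))\cdot\xi\big]=\mathbb E\Big[\xi\cdot\int_0^t\nabla h(Z)\,ds\Big].$$
Take $t=1/n$ and multiply by $n$. The left side becomes the expected discrete covariation of $p$ and $Z$ on $[0,1]$. It tends to $\operatorname{tr}M$, because $p$ is continuous and $\sup_{t\le1}|p(t)|$ and $|Y|(1)$ are square integrable. Hence
$$\operatorname{tr}M\ge\mathbb E[\xi\cdot\nabla h(\xi)]\ge\mathbb Eh(\xi)-\min h>0.$$
The last inequality is strict because $Z$ has nonzero quadratic variation and so is not constant.

**Step 3: translation.** Let $\varepsilon=\sqrt{\delta/L}\,e_i$ and $b=-aM\varepsilon$, where $a\in(0,1]$. Let $\mathbb E_\varepsilon$ denote expectation with the density $D$ from Section 5.2. Compare (7) with (5) for $Z+b$ at drift $\theta+\varepsilon$. By Lemma 3, the boundary terms cancel as $L\to\infty$, leaving
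$$\varepsilon\cdot\mathbb E_\varepsilon N(L)-L\beta(\theta,\theta+\varepsilon)\ge\mathbb E_\varepsilon\int_0^L\big(h(Z)-h(Z+b)\big)dt-o(1).\tag{21}$$

We have $\|D-1-\varepsilon\cdot B(L)\|_2\le C\delta$. By (13) and (14), the left side of (21) equals
$$\delta\big(H_{ii}-\tfrac12\partial_{ii}\lambda\big)+O(\delta^{3/2})+o(1).$$
By Step 1,
$$\mathbb E_\varepsilon\int_0^L\nabla h(Z)\,dt=LM\varepsilon+O(\delta\sqrt L)+O(1).$$

For a mollification $h_n$ of $h$, convexity gives
$$h_n(z+b)-h_n(z)-b\cdot\nabla h_n(z)\le|b|^2\int_0^1\Delta h_n(z+sb)\,ds.$$
Itô's formula and the moment bounds after (7) give $\mathbb E_\varepsilon\int_0^L\Delta h_n(Z+sb)\,dt\le CL$, uniformly in $n$ and $s$. Letting $n\to\infty$, the right side of (21) is at least
$$(a-Ca^2)\,\delta\,|Me_i|^2-C\delta^{3/2}-o(1).$$

Fix $a$ with $Ca\le1/2$. Let $L\to\infty$, divide by $\delta$, let $\delta\downarrow0$, and sum over $i$. This gives
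$$\kappa(\theta)\ge\frac a2\sum_i|Me_i|^2>0.\qquad∎$$

## 7. Concluding Remarks

For convex Brownian control problems, the optimal regret is $\kappa(\theta)\log T$ in the sense of Theorems 1 and 2, whether or not the optimal policy can be described. Theorem 3 includes the costs $|z|$ and $z^2$ in the model of Pang et al., so their logarithmic order cannot be improved.

The results have three limitations. Algorithm 1 takes the full-information rules $\xi_\vartheta$ as given, so we settle the statistical question and not the computational one. We require convex costs of polynomial growth and a compact set of drifts, whereas the scalar analysis of Pang et al. also admits some nonconvex and exponentially growing costs. Finally, bounded state spaces are not covered.

## References

- Ankirchner, S., Christensen, S., Kallsen, J., Le Borne, P., Perko, S. (2024). Learning to steer with Brownian noise. arXiv:2410.03221.
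- Atar, R., Budhiraja, A. (2006). Singular control with state constraints on unbounded domain. *Ann. Probab.* 34.
- Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* 44.
- Blanchet, J., Hao, L., Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.
- Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carlen, E., Protter, P. (1992). On semimartingale decompositions of convex functions of semimartingales. *Illinois J. Math.* 36.
- Christensen, S., Holk Thomsen, A., Trottner, L. (2023). Data-driven rules for multidimensional reflection problems. arXiv:2311.06639.
- Christensen, S., Strauch, C., Trottner, L. (2024). Learning to reflect: A unifying approach for data-driven stochastic control strategies. *Bernoulli* 30.
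- Cohen, A., Sun, C. (2024). Existence of optimal stationary singular controls and mean field game equilibria. arXiv:2404.07945.
- Harrison, J. M. (1988). Brownian models of queueing networks with heterogeneous customer populations. In *Stochastic Differential Systems, Stochastic Control Theory and Applications*. Springer.
- Harrison, J. M., Van Mieghem, J. A. (1997). Dynamic control of Brownian networks: State space collapse and equivalent workload formulations. *Ann. Appl. Probab.* 7.
- Hynd, R. (2012). The eigenvalue problem of singular ergodic control. *Comm. Pure Appl. Math.* 65.
- Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18.
- Lai, T. L., Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Mania, H., Tu, S., Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.
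- Maxwell, M., Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28.
- Menaldi, J.-L., Robin, M., Taksar, M. (1992). Singular ergodic control for multidimensional Gaussian processes. *Math. Control Signals Systems* 5.
- Pang, G., Yao, D., Yin, H. (2026). Data-driven Brownian reflection control. arXiv:2609.03870.
- Peligrad, M., Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33.
- Szpruch, L., Treetanthiploet, T., Zhang, Y. (2021). Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264.

## Appendix A. Proofs for the Full-Information Problem

In A.1 and A.2, $\lambda$ denotes a vanishing-discount limit. It is identified with $\min\Lambda$ in A.3.

### A.1 Proof of Lemma 1

For $\alpha\in(0,1]$, let $V^\alpha(z)$ be the optimal $\alpha$-discounted cost from $Z(0-)=z\in\mathbb R^d$. It is jointly convex in $(z,\theta)$, and an initial jump gives
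$$V^\alpha(z)\le\ell(y)+V^\alpha(z+y).\tag{22}$$

Step 1 shows that $V^\alpha$ is finite, and hence continuous. The dynamic programming principle then holds for bounded stopping times $\nu$:
$$V^\alpha(z)=\inf_Y\mathbb E\Big[\int_{[0,\nu]}e^{-\alpha t}dc+e^{-\alpha\nu}V^\alpha(Z(\nu))\Big].\tag{23}$$
One inequality follows by conditioning. For the other, jump at arbitrarily small cost to a nearby rational point and restart a nearly optimal control.

Put $w(z)=1+|z|^{q+1}$, $m_\alpha=\inf V^\alpha$ and $U^\alpha=V^\alpha-m_\alpha$.

**Step 1: a draining control.** Let $z^\circ=z+|z|v$ and $T=C_0(1+|z|)$. Choose $C_0\ge1$ so that $-\theta-z^\circ/T$ stays in a fixed compact subset of $\operatorname{int}K$. On $[0,T]$, use
$$Z(t)=(1-t/T)z^\circ+B(t)+v\sup_{s\le t}|B(s)|.$$
By (2), this is admissible, with expected cost at most $Cw(z)$. Also
$$\mathbb Ew(Z(T))\le C(1+|z|)^{(q+1)/2},$$
which is at most $w(z)/2$ outside some ball. Repeating this control gives $V^\alpha\le C(w+1/\alpha)$. In particular $\alpha m_\alpha\le C$.

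**Step 2: an upper bound.** By (23), a control from $z$ that is within $1$ of optimal satisfies
$$\mathbb E[c(t)+U^\alpha(Z(t))]\le C(1+U^\alpha(z)),\qquad t\le1.\tag{24}$$
Start from a point with $U^\alpha\le1$ and integrate over $t\le1$. This produces $z_\alpha\in S$ with $|z_\alpha|+U^\alpha(z_\alpha)\le C$. Applying (24) at $z_\alpha$ and then (22) gives
$$\mathbb EU^\alpha(z_\alpha+X(1))\le C.$$

A convex function is bounded at a point by its average over a ball centered there. Since $U^\alpha\ge0$, the functions $U^\alpha$ are therefore locally bounded, uniformly in $\alpha$. Step 1 and (23) show that the finite number $s=\sup U^\alpha/w$ satisfies $s\le C+s/2$. Thus $U^\alpha\le Cw$.

Along a subsequence of $\alpha=1/n$, we have $1+U^\alpha\to V$ locally uniformly and $\alpha m_\alpha\to\lambda$. The limit can be chosen Borel in $\theta$, since it is a limit point of a pointwise relatively compact sequence of Borel maps. By (22), $V\le C\psi$, where
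$$\psi(z)=\inf_y\{\ell(y)+w(z+y)\}\le w(z).$$

**Step 3: the gradient bound.** Every control from $z$ satisfies
$$\psi(z)\le c(t)+2^qw(Z(t))+2^qw(X(t)).$$
Suppose $\psi=\psi(z)$ is large, and take $T=e\,\psi^{1/(q+1)}$ with a small fixed $e>0$. With probability at least $1/2$, the last term is at most $\psi/3$ throughout $[0,T]$.

On this event, either $c(T)\ge\psi/3$, or $h(Z)\ge\psi^{q/(q+1)}/C$ throughout $[0,T]$. In both cases $c(T)\ge\psi/C$. Letting $\alpha\to0$ in (23) gives $V(z)\ge\psi/C-CT$. Hence $\psi\le CV$ everywhere.

Since $\psi(z+y)\le C(\psi(z)+|y|^{q+1})$, we have $V\le CV(z)$ on the ball of radius $V(z)^{1/(q+1)}$ about $z$. Convexity now gives (4).

**Step 4: Itô's formula.** Let $f$ be finite and convex, and let $\phi$ be a smooth, compactly supported probability density. Put $f_n(z)=\int f(z+y/n)\phi(y)\,dy$. Then, pointwise and locally boundedly,
$$\nabla f_n(z)\to g_\phi(z):=-\int f'(z;y)\nabla\phi(y)\,dy,$$
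where $f'(z;\cdot)$ is the directional derivative.

The process $f_n(Z)-\int\nabla f_n(Z(s-))\cdot dZ$ is nondecreasing, and so is its limit. Hence $f(Z)-\int g_\phi(Z)\cdot dX$ has finite variation for every $\phi$. It follows that, for almost every $(t,\omega)$, the vector $g_\phi(Z(t))$ is the same for all $\phi$ in a countable dense family. Then $f'(Z(t);\cdot)$ has constant distributional gradient, so $f$ is differentiable at $Z(t)$.

Now take $f=V$ and $\operatorname{supp}\phi\subset\operatorname{int}S$. In (23), apply no control until time $t$ or until $X$ leaves a small ball. Let $\alpha\to0$, mollify, and let $t\downarrow0$. This gives
$$\tfrac12\Delta V_n+\theta\cdot\nabla V_n+h_n\ge\lambda\quad\text{on }S.$$
By (22), $\ell(y)+\nabla V_n\cdot y\ge0$ everywhere.

By Itô's formula, the analogue of (5) for $V_n$ and $h_n$ has differential
$$\big(\tfrac12\Delta V_n+\theta\cdot\nabla V_n+h_n-\lambda\big)dt+\big(\ell(dY)+\nabla V_n(Z(t-))\cdot dY\big)+\text{jump corrections}.$$
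All three terms are nonnegative, the last by convexity. The first is also at least $(h_n-\lambda+\theta\cdot\nabla V_n)\,dt$. Let $n\to\infty$ and use (4). ∎

### A.2 Proof of Lemma 2

Put $a(u)=u^n/(1+u^n)$ and $\rho_t=\rho\wedge(T+1-t)$, and define
$$F(t,u)=\int_0^u\big(1-a(r/\rho_t)\big)dr.$$
This function is bounded and nonnegative, and $F(T,\cdot)\le2$. With $a=a(u/\rho_t)$,
$$F_u=1-a,\qquad F_{uu}\ge-na/u,\qquad F_t\ge-4a.$$

Apply Itô's formula and (5) to $F(t,V(Z(t)))+c(0,t]-\lambda t$. Its jumps are nonnegative, because $0\le F_u\le1$ and $A_\theta$ is nondecreasing. Its continuous finite-variation part increases at rate at least
$$(1-a)(h-CV)^++a\Big(h-\lambda-4-\frac{n|\nabla V|^2}{2V}\Big).$$

By (4), $|\nabla V|^2/V\le C(1+h)^{1-1/q}$ on $S$. So the last bracket is at least $h/2$ outside a bounded set. On that bounded set, $a\le C_n\rho_t^{-n}$. Considering $V\ge\rho_t$ and $V<\rho_t$ separately, the rate is at least
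$$\tfrac14(h-C\rho)^+-C_n\rho_t^{-n}.$$
Take expectations, use $\int_0^T\rho_t^{-n}dt\le1+T\rho^{-n}$, and rescale $\rho$. ∎

### A.3 Proof of Proposition 1

Apply Lemma 2 to a stationary rule, divide by $T$, and let $T\to\infty$. This gives $\Lambda\ge\lambda$. If $\Lambda=\lambda$, it also gives $\mathbb E(h(\xi)-\rho)^+\le C_n\rho^{-n}$, and hence the moment bounds.

For attainment, let $(Z,Y)$ be within $1$ of optimal for $V^\alpha(0)$. By convexity we may take it nonrandomized. Define
$$\xi^\alpha=\int_0^\infty\alpha e^{-\alpha t}\,Z(t)\circ\tau_{-t}\,dt.$$
For $u\le1$, a change of variables gives
$$\xi^\alpha\circ\tau_u-\xi^\alpha-X(u)=\int_0^\infty\alpha e^{-\alpha t}\big(Y(t+u)-Y(t)\big)\circ\tau_{-t}\,dt+E_\alpha.$$
Here $\|E_\alpha\|_1\le C\alpha$, by (24) and $\alpha V^\alpha(0)\le C$.

By Jensen's inequality, $\mathbb Eh(\xi^\alpha)$ is at most $\alpha$ times the expected discounted holding cost. Likewise, the expectation of $\ell$ at the last integral is at most $ue^{\alpha u}\alpha$ times the expected discounted control cost. Pass to a subsequence along which these two normalized costs converge. Their limits sum to $\lambda$.

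An $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely (Komlós 1967). Let $\xi$ be such a limit for the $\xi^\alpha$. Convexity, Fatou's lemma and subadditivity in $u$ give $\Lambda(\theta,\xi)\le\lambda$.

The functional $\Lambda$ is jointly convex and lower semicontinuous in $(\theta,\sigma,\xi)$, so $\lambda$ is convex. The minimum of $\Lambda+\|\xi\|_2^2/n$ is finite and convex in $(\theta,\sigma)$, hence continuous. Its unique minimizer is therefore weakly continuous in $(\theta,\sigma)$. As $n\to\infty$, this minimizer converges to $\xi_\theta$, which is thus Borel.

Finally, (6) gives $\inf_Y\mathbb Ec(T)\ge\lambda T-C$. For the reverse bound, run Algorithm 1 with $\theta_0=\theta$ and no further updates. Then (9), taken up to time $T$, has no learning term. Its transient term is bounded by the first paragraph of the proof of Proposition 3. ∎

## Appendix B. Proof of Lemma 5

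Integrating (1) over $[T-1,T]$ gives $\mathbb E|Y|(T-1)\le CT$. Let
$$\nu=\inf\{t:|Y|(t)>T^n\},\qquad E=\{\nu\le T-1\}.$$
Then $\mathbb P(E)\le CT^{1-n}$. We change the policy only on $E$, from time $\nu$ onward. Put $z=Z(\nu-)$ and
$$G(z')=\min\{\ell(y)+(T-\nu)h(z'+y):z'+y\in S\}.$$
This function is finite and convex.

Let $\bar X$ be the average of $X(t)-X(\nu)$ over $[\nu,T]$. Let $b$ be its conditional mean given the controller's information at $\nu$, so that $|b|\le CT$. Apply Jensen's inequality first in time and then conditionally. It shows that the original conditional expected cost on $[\nu,T]$ is at least $G(z+b)$.

Let $y^*$ be the minimizer of least norm for $G(z+b)$, and put $z^*=z+b+y^*$. At time $\nu$, the new policy jumps by $y^*+b+|b|v$, arriving at $z^*+|b|v$. Afterwards it applies the control $v\sup_{\nu\le s\le t}|X(s)-X(\nu)|$.

By (2), this is admissible. Its cost on $[\nu,T]$ is at most
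$$G(z+b)+CT\,(T+X^*(T))^q(1+|z^*|)^{q-1}.$$
Since $h(z^*)\le G(z+b)$, we have $\mathbb E[1_E|z^*|^q]\le CT$. By Hölder's inequality, the expected extra cost is at most $T^C\mathbb P(E)^{1/(2q)}$, with $C$ independent of $n$. This is bounded once $n$ is large.

Finally, testing $G(z+b)$ with $y=|z+b|v$ gives $|z^*|\le CT(T+|z|)$. Since $|z|\le|x|+X^*(\nu)+T^n$, the required bound on $Z$ follows. ∎
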